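# The Limits of Qsparse-local-SGD: Optimal Sparse Messages for Synchronous and Asynchronous Operation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Qsparse-local-SGD (Basu, Data, Karakus and Diggavi, 2019), each of $R$ workers takes up to $H$ local steps and then sends an error-compensated update on $k$ of the $d$ coordinates. We ask what this algorithm can achieve with the *best possible* compressor. For smooth objectives, a fixed learning rate and a long horizon $T$, data heterogeneity $\zeta$ contributes an error of order $(\kappa H\zeta/T)^{2/3}$. We determine $\kappa$ up to absolute constants in terms of $\rho=d/(k\sqrt R)$. It is $1+\rho$ for synchronous workers that use fixed operators, $1$ for synchronous workers that may consult the clock, and $\sqrt{1+\rho}$ for asynchronous workers that may consult the clock. The last value is attained by a new staggered round-robin sparsifier. The lower bounds cover data-dependent compressors, and the penalties $\rho$ and $\sqrt\rho$ cannot be removed by averaging the iterates.

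## 1 Introduction

Consider $R$ workers that minimize $f=\frac1R\sum_rf_r$ over $\mathbb R^d$, where worker $r$ can sample gradients of $f_r$ only. A master combines their messages $g^r$ through
$$x_{t+1}=x_t-\frac1R\sum_{r=1}^Rg^r_{t+1}.$$
For large $d$, these messages can dominate the cost of training. Qsparse-local-SGD [BDKD19] reduces this cost in three ways:

1. A worker takes up to $H$ local steps between messages.
2. A message contains only $k$ coordinates.
3. These coordinates may be quantized.

Whatever is not transmitted is stored and added to later updates.

For a compressor with contraction coefficient $\gamma$, such as $\gamma=k/d$ for $\mathrm{Top}_k$, Basu et al. show that the rate $1/\sqrt{RT}$ of distributed SGD is retained if $H=O(\gamma T^{1/4}/R^{3/4})$. When workers report at different times, they require $H=O(\gamma^{1/2}T^{1/8}/R^{3/8})$.

In this work we determine how far these ranges can be extended, either by a better analysis or by a better compressor. The answer depends on how well the messages of different workers can be made to cancel, which $\gamma$ does not measure.

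### 1.1 Related Work

The analysis in [BDKD19] builds on error feedback [SCJ18], local SGD [Sti19] and perturbed iterates [M+17], and so do our upper bounds. The synchronous analysis was sharpened in [LL23]. For asynchronous operation, [YHW25] shows under weaker assumptions that delay affects only higher-order terms. Both works give upper bounds in terms of a contraction coefficient. Sparse averaging with delayed communication is analyzed for homogeneous data in [MMMR26].

Two results for $H=1$ are the closest to ours. Stich [Sti20] shows that heterogeneity enters the upper bound as $\zeta/\gamma$ in general, and disappears if all workers use the same linear compressor. Murata and Suzuki [MS19] obtain the factor $d/(k\sqrt R)$ for a variant of error feedback with independent random sparsification. Our synchronous upper bounds carry these two ideas over to local steps. Cyclic transmission of blocks appears in [D+25], and the assignment of different coordinates to different workers in [STR22]. Our asynchronous sparsifier interpolates between these designs.

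The lower bounds of [HCYY22] and the counterexamples of [BTD26] let an adversary choose the compressor, while [Tyu26] assumes that the transmitted indices do not depend on the data. We fix the algorithm, but let its designer choose the compressor before the problem is chosen. The use of asymmetric curvature to turn fluctuations into bias comes from the local SGD lower bound of [GYM22]. Methods such as EF21 [RSF21] avoid heterogeneity terms by changing the algorithm and are outside our scope.

### 1.2 Contributions

Put $\rho=d/(k\sqrt R)$. The table gives the optimal factor $\kappa$ and the largest $H$ that retains the rate $1/\sqrt{RT}$ as $T\to\infty$. The last two columns take $\gamma=k/d$ and $\rho\ge1$.

| Setting | Optimal $\kappa$ | Largest $H$ (tight) | Guaranteed in [BDKD19] |
|---|---|---|---|
| Synchronous, fixed operators | $1+\rho$ | $\gamma T^{1/4}/R^{1/4}$ | $\gamma T^{1/4}/R^{3/4}$ |
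| Synchronous, any rule | $1$ | $T^{1/4}/R^{3/4}$ | $\gamma T^{1/4}/R^{3/4}$ |
| Asynchronous, any rule | $\sqrt{1+\rho}$ | $\gamma^{1/2}T^{1/4}/R^{1/2}$ | $\gamma^{1/2}T^{1/8}/R^{3/8}$ |

Our main result is the third row, where, to our knowledge, both bounds are new. Sparsity alone does not enlarge the heterogeneity term (second row), and neither does asynchrony alone (take $k=d$). Together they cost the factor $\sqrt{1+\rho}$. The lower bound also applies to dense messages described by $k$ bits.

Our second result is the lower bound in the first row. It holds for *every* $k$-sparse compression operator, including $\mathrm{Top}_k$ and the composed operators of [BDKD19]. None of them improves on independent $\mathrm{Rand}_k$ in the worst case.

### 1.3 Paper Organization

Section 2 defines the admissible compressors. Sections 3 and 4 give the synchronous and asynchronous results and reduce them to five lemmas, which are proved in the appendices. Throughout, $c$, $C$ and the constants hidden in $\lesssim$ are positive and absolute, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

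## 2 Communication Efficient Message Rules

### 2.1 The Algorithm

Worker $r$ has a set $\mathcal I_r$ of synchronization times. Consecutive elements of $\mathcal I_r\cup\{0\}$ differ by at most $H$. The operation is *synchronous* if these sets coincide. Starting from $x_0=y_0^r=0$, with learning rate $\eta$, step $t$ is as follows.

1. Every worker computes a stochastic gradient $p_t^r=\nabla f_r(y_t^r)+\xi_t^r$.
2. Workers with $t+1\in\mathcal I_r$ send a message $g_{t+1}^r$. For the others, $g^r_{t+1}=0$. The master sets $x_{t+1}=x_t-\frac1R\sum_rg_{t+1}^r$.
3. Workers with $t+1\in\mathcal I_r$ set $y_{t+1}^r=x_{t+1}$. The others set $y_{t+1}^r=y_t^r-\eta p_t^r$.

Let $t_r$ be the last element of $\mathcal I_r\cup\{0\}$ not exceeding $t$. The *memory* of worker $r$ is
$$m_t^r=\eta\sum_{i<t_r}p_i^r-\sum_{i\le t}g_i^r .$$

### 2.2 Sparse and Stable Rules

**Definition 1 (Message rule).** A rule specifies $g_t^r$ as a function of $p_0^r,\dots,p_{t-1}^r$ and of a random seed available to all workers. The function may depend on $r$, $t$, all schedules and all numerical parameters. The rule is *$k$-sparse* if every message has at most $k$ nonzero coordinates. It is *$M$-stable* if, on every problem,
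$$\|m_t^r\|_{L^2}\le M\eta H\max_{i<t}\|p_i^r\|_{L^2}\quad\text{for all }r,t.$$

**Definition 2 (Fixed operators).** A rule uses fixed operators if worker $r$ always sends $\mathcal C_r(m+\delta)$. Here $m$ is its previous memory, $\delta$ is the sum of its steps $\eta p_i^r$ since its previous synchronization, and $\mathcal C_r$ is a fixed randomized map whose randomness is independent across calls and workers.

Definition 2 gives Algorithms 1 and 2 of [BDKD19], run with private randomness. Their operators satisfy $\mathbb E\|x-\mathcal C(x)\|^2\le(1-\gamma)\|x\|^2$. Hence $\|m_{\rm new}\|_{L^2}\le\sqrt{1-\gamma}\,(\|m\|_{L^2}+\|\delta\|_{L^2})$, and the rule is $(2/\gamma)$-stable (compare their Lemma 5). Definition 1 keeps only this consequence of error compensation.

### 2.3 Staggered Round-Robin

Let $n=\lceil d/k\rceil$ and $K=2nH$. Split the coordinates into $n$ blocks of size at most $k$. Call the time interval $(jK,(j+1)K]$ *cycle* $j$, and divide it into *epochs* $1,\dots,2n$ of length $H$. Each worker synchronizes at least once in every epoch.

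**Definition 3 ($\mathrm{RR}_w$, for $1\le w\le n$).** In each cycle, each worker draws an independent uniform offset $o\in\{0,\dots,w-1\}$. For $b=1,\dots,n$, it sends block $b$ of $m+\delta$ at its first synchronization in epoch $b+o$. All its other messages are zero.

This rule needs only the global clock, which the model of [BDKD19] already assumes. It is $k$-sparse. It is also $4n$-stable, because the memory involves only the last $2K$ gradients.

## 3 Distributed Synchronous Operation

### 3.1 Assumptions

1. **Smoothness.** Each $\nabla f_r$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
2. **Noise.** Each stochastic gradient uses a fresh independent sample. Given the seed and the past, $\xi_t^r$ has mean zero and second moment at most $\sigma^2$.
3. **Heterogeneity.** $\frac1R\sum_r\|\nabla f_r(x)\|^2\le\zeta^2+2\|\nabla f(x)\|^2$ for all $x$.

The third condition is from [Sti20]. The second-moment bound $G^2$ of [BDKD19] implies the last two bounds with $\sigma=\zeta=G$. Our hard instances satisfy $\mathbb E\|p_t^r\|^2\le2\zeta^2$ along the run, although their gradients need not be bounded on all of $\mathbb R^d$.

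As in [BDKD19], $z_T$ is a uniformly random iterate $y_t^r$ with $0\le t<T$. An *averaged output* is any convex combination of these iterates whose weights are independent of the problem and the run, and have expected total at least $1/3$ on $t\ge T/2$. Examples are $z_T$, a last iterate, and uniform or increasingly weighted averages.

### 3.2 Main Results

**Theorem 1 (Upper bounds).** *Let $T\ge K$ and $\eta\le c/(LK)$. In synchronous operation,*
$$\mathbb E\|\nabla f(z_T)\|^2\lesssim\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{R}+\eta^2L^2\big(H\sigma^2+\kappa^2H^2\zeta^2\big)\tag{1}$$
*holds with $\kappa=1$ for $\mathrm{RR}_1$, and with $\kappa=1+\rho$ for independent $\mathrm{Rand}_k$. Optimizing $\eta$ gives*
$$\mathbb E\|\nabla f(z_T)\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{RT}}+\Big(\frac{L\Delta(\kappa H\zeta+\sqrt H\sigma)}{T}\Big)^{2/3}+\frac{L\Delta Hd}{kT}.\tag{2}$$

For the lower bounds, let $M$ be an integer and assume
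$$R\ge4,\quad H\ge2,\quad M\ge\frac dk+\sqrt R,\quad T\ge CM^6H\max\Big\{\frac{L\Delta}{\zeta^2},\frac{\zeta^2}{L\Delta}\Big\}.\tag{3}$$
A stability constant can always be increased, so the condition on $M$ excludes no rule. The value of $M$ affects only the required horizon.

**Theorem 2 (Lower bounds).** *Assume (3), and let all workers synchronize at the multiples of $H$. For every $\eta>0$ and every $k$-sparse $M$-stable rule, there are convex $f_r$ satisfying the assumptions such that*
$$\mathbb E\|\nabla f(z_T)\|^2\ge c\Big(\frac{L\Delta\,\kappa H\zeta}{T}\Big)^{2/3}.\tag{4}$$
*This holds in each of the following cases.*

*(i) $\kappa=1$. The gradients can be taken to be exact.*

*(ii) $\kappa=1+\rho$, provided that the rule uses fixed operators, $\sigma>0$, and $T\ge CdM^7H^2\max\{1,\zeta^2/\sigma^2\}$. If $\rho\ge1$, any given averaged output may replace $z_T$.*

**Corollary 1 (Number of local steps).** *Fix $d,k,R\ge4$, positive $L,\Delta,\zeta,\sigma$, and an integer $M\ge8d/k+\sqrt R$. Let $T$ be sufficiently large and $2\le H\le T^{1/3}$. In either setting of Theorem 2, put*
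$$H_*=\frac{\sigma^{3/2}}{\zeta(L\Delta)^{1/4}}\cdot\frac{T^{1/4}}{\kappa R^{3/4}} .$$
*The best worst-case error, divided by $\sqrt{L\Delta\sigma^2/(RT)}$, is $O(1)$ for $H\le H_*$ and $\Theta((H/H_*)^{2/3})$ for $H\ge H_*$.*

*Proof.* The right side of (4) equals $c(H/H_*)^{2/3}\sqrt{L\Delta\sigma^2/(RT)}$. In (2), the contribution of $\sqrt H\sigma$ and the last term are $o(T^{-1/2})$. ∎

### 3.3 Proof Outlines

Define the virtual sequence $v_t=-\frac\eta R\sum_q\sum_{i<t}p_i^q$. For every schedule,
$$y_t^r-v_t=\frac1R\sum_q\Big(\eta\sum_{i<t}p_i^q-\sum_{i\le t_r}g_i^q\Big)-\eta\sum_{i=t_r}^{t-1}p_i^r.\tag{5}$$
Each bracket equals $m^q_{t_r}$ plus fewer than $2H$ steps. So if the rule is $M$-stable with $M\ge1$, and $\|p_i^q\|_{L^2}\le G$ for all $q$ and $i<t$, then
$$\|y_t^r-v_t\|_{L^2}\le4M\eta HG.\tag{6}$$

#### 3.3.1 Proof of Theorem 1

Put
$$F_t=\mathbb E\|\nabla f(v_t)\|^2,\qquad D_t=\frac1R\sum_r\mathbb E\|y_t^r-v_t\|^2,\qquad\Phi_t=F_t+L^2D_t .$$

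**Lemma 1 (Deviation).** *Let $T\ge K$ and $\eta LK\le1$. For the rules and values of $\kappa$ in Theorem 1 and in Theorem 3 below,*
$$\sum_{t<T}D_t\lesssim\eta^2K^2\sum_{t<T}\Phi_t+\eta^2T\Big(H\sigma^2+\frac{K\sigma^2}R+\kappa^2H^2\zeta^2\Big).$$

Let $\bar p_t=\frac1R\sum_r\nabla f_r(y_t^r)$. Apply smoothness to the step from $v_t$ to $v_{t+1}$, and use $\eta L\le1$ together with
$$-2\langle\nabla f(v_t),\bar p_t\rangle=\|\nabla f(v_t)-\bar p_t\|^2-\|\nabla f(v_t)\|^2-\|\bar p_t\|^2.$$
This gives
$$\mathbb Ef(v_{t+1})\le\mathbb Ef(v_t)-\frac\eta2F_t+\frac{\eta L^2}2D_t+\frac{\eta^2L\sigma^2}{2R}.$$
Summing over $t$,
$$\sum_{t<T}\Phi_t\le\frac{2\Delta}\eta+2L^2\sum_{t<T}D_t+\frac{T\eta L\sigma^2}R.\tag{7}$$
Insert Lemma 1 and absorb its first term into the left side, using $\eta LK\le c$. Since $\mathbb E\|\nabla f(z_T)\|^2\le\frac2T\sum_t\Phi_t$, we obtain (1). ∎

#### 3.3.2 Proof of Theorem 2

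Everything up to and including Lemma 3 also applies to the schedule of Section 4, and does not use sparsity.

Let $\tau=(L\Delta\kappa H\zeta/T)^{1/3}$. Since $1\le\kappa\le M$, condition (3) gives
$$\tau\le\kappa\zeta/M^2,\qquad\tau^2\le L\Delta/48.\tag{8}$$

**Small learning rates.** Suppose $\eta\le\Delta/(8T\tau^2)$. Give all workers the same convex function $h$ of the first coordinate, with exact gradients, where
$$h'(s)=\min\{0,\,-\tau+L(s-s_0)_+\},\qquad s_0=\Delta/(2\tau).$$
Then $h(0)-\inf h=\Delta/2+\tau^2/(2L)\le\Delta$. By (6), every averaged output $z$ satisfies $\mathbb E\|z\|\le2\eta T\tau\le s_0/2$. So $\|\nabla f(z)\|=\tau$ with probability at least $1/2$, which proves (4).

From now on $\eta>\Delta/(8T\tau^2)$. With $a=\eta H\zeta$, this implies
$$L\kappa a\ge\tau/8,\qquad\eta LT\ge6.\tag{9}$$

**The hard family.** Let $\ell=\lfloor R/4\rfloor\ge R/8$ and $u=d^{-1/2}(1,\dots,1)$. There are $2\ell$ *linear workers* with $f_r(x)=\pm\zeta\langle u,x\rangle$, and each sign is used $\ell$ times. Their noise, if any, does not depend on $x$ and has second moment at most $\min\{\sigma,\zeta\}^2$.

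The other workers are *probes*. They form a fraction $\nu\ge1/2$ of all workers and have exact gradients of
$$\varphi(x)=\frac\lambda4\|x\|^2+\frac\lambda2\|Px\|^2,\qquad\lambda=\min\Big\{\frac{2L}3,\frac{c_0}{M^2\eta H}\Big\}.$$
Here $c_0$ is a small absolute constant, and $P$ is the projection onto the cone $\mathcal K=\{x:\langle x,e\rangle\ge\|x\|/\sqrt2\}$. The axis $e=\pm(1,0,\dots,0)$ has an independent uniform sign. Expectations below include the random choice of the instance. A lower bound on such an expectation holds for at least one instance.

We have $\nabla\varphi(x)=\lambda(x/2+Px)$. Thus $\varphi$ is $\lambda/2$-strongly convex and $3\lambda/2$-smooth, with minimizer $0$. Since $f=\nu\varphi$, the assumptions hold and $\|\nabla f(x)\|\ge\lambda\|x\|/4$. By (8) and (9), $\lambda\kappa a\gtrsim\tau$. It therefore suffices to prove
$$\mathbb E\|z\|^2\gtrsim\kappa^2a^2.\tag{10}$$

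The probes are too weak to cancel the messages of the linear workers.

**Lemma 2 (Probes are weak).** *Given $0<\varepsilon\le1$, choose $c_0$ with $48c_0+3\sqrt{c_0}\le\varepsilon$. On every instance, every probe satisfies $\|p_t^r\|_{L^2}\le\varepsilon\zeta/M$. Consequently, in $L^2$ norm:*

*(a) the terms of (5) that belong to probes total at most $4\varepsilon a$;*

*(b) any $W\le M$ consecutive messages of a probe total at most $3\varepsilon a$;*

*(c) a probe's iterate $y_t^r$ is within $\varepsilon a$ of $x_{t_r}$.*

For an integer $j_0$ with $j_0H\ge T/4$ and $(j_0+5M+1)H\le T$, consider $\frac1M\sum_s\mathbb E\|x_s\|$, where $s$ runs over all synchronization times in $[j_0H,(j_0+5M)H]$. Let $X$ be the minimum of this quantity over such $j_0$. The cone converts oscillation of the master into a drift along $-e$.

**Lemma 3 (Oscillation causes bias).** *Suppose every worker synchronizes with period $H$, and at least a third of the probes take part in each synchronization. Then every averaged output satisfies*
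$$-\mathbb E\langle z,e\rangle\ge X/2304-9\varepsilon a .$$

A fixed operator might try to keep time through the contents of its memory. Rare, large noise erases this information.

**Lemma 4 (Fixed operators oscillate).** *In case (ii) with $\rho\ge1$, the noise of the linear workers can be chosen so that $X+\varepsilon a\gtrsim\rho a$, with a constant independent of $\varepsilon$.*

Fix $\varepsilon$ as a sufficiently small absolute constant, then $c_0$, then $C$. Lemmas 3 and 4 give (10) in case (ii) with $\rho\ge1$.

In the remaining cases $\kappa\le2$, and we use exact gradients. The $H$ iterates of a linear worker in one period are spaced $\eta\zeta$ apart on a line. Their mean squared norm is therefore at least $\eta^2\zeta^2(H^2-1)/12\ge a^2/16$. Linear workers are at least a quarter of all workers, and complete periods cover at least half of the horizon. So (10) holds for $z_T$. ∎

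## 4 Distributed Asynchronous Operation

The sets $\mathcal I_r$ may now differ. Under the second-moment bound of [BDKD19], inequalities (6) and (7) already show that their synchronous guarantee extends to this case up to constants. The $H^4$ term in their Theorem 4 is thus unnecessary. Asynchrony nevertheless has a cost.

### 4.1 Main Results

**Theorem 3 (Staggered round-robin).** *Let $w=\min\{n,\lceil\sqrt R\rceil\}$, $T\ge K$ and $\eta\le c/(LK)$. For all schedules with gaps at most $H$, the rule $\mathrm{RR}_w$ satisfies (1), and hence (2), with $\kappa=\sqrt{1+\rho}$.*

**Theorem 4 (Matching lower bound).** *Assume (3). There is a schedule, in which every worker has period $H$ and one of two phases, with the following property. For every $\eta>0$, every $k$-sparse $M$-stable rule and every averaged output $z$, there are convex $f_r$ with exact gradients, satisfying the assumptions, such that*
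$$\mathbb E\|\nabla f(z)\|^2\ge c\Big(\frac{L\Delta H\zeta\sqrt{1+\rho}}{T}\Big)^{2/3}.$$
*If $k\ge\ln M$, sparsity may be replaced by the condition that $g_t^r$ lies in a union of at most $2^k$ subspaces of dimension at most $k$, determined by $r$, $t$ and the seed.*

The last condition covers any quantizer that sends a $k$-bit codeword and a real scale. It also covers $k$-dimensional sketches with linear decoding.

**Corollary 2.** *Corollary 1 holds for asynchronous operation with $\kappa=\sqrt{1+\rho}$. If instead $\sigma=0$ and $H\ge2$ is fixed, the best worst-case error is $\Theta\big((L\Delta H\zeta\sqrt{1+\rho}/T)^{2/3}\big)$ for all sufficiently large $T$.*

Both statements follow by comparing (2) with Theorem 4.

**Remark.** Theorem 4 concerns the master of [BDKD19], which applies messages on arrival. If the master holds them until the end of the current epoch, then $\mathrm{RR}_1$ attains $\kappa=1$ (Appendix B.1). A buffer at the master thus achieves what no stable sparse message rule can.

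### 4.2 Proof Outlines

Suppose the transmissions of one block are spread over $w$ epochs. Workers that report early move the master before the others can cancel them, which gives a mean squared deviation of order $a^2n/w$. Random differences in timing add $a^2nw/R$. The choice $w\approx\sqrt R$ balances the two. Appendix B.1 makes this precise and proves Lemma 1 for $\mathrm{RR}_w$. Theorem 3 then follows from (7) as before.

For Theorem 4 we use the family of Section 3.3.2 without noise. Group A synchronizes at times $jH$ and group B at times $jH-\lfloor H/2\rfloor$, for $j\ge1$. Each group contains $\ell$ linear workers and at least a third of the probes.

The messages of a linear worker over $\sqrt R$ periods involve only $k\sqrt R$ coordinates, so their sum must have a large norm. If different workers produce dissimilar sums, random signs expose the difference. If they produce similar sums, giving a whole group one sign moves the master.

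**Lemma 5 (Asynchronous rules oscillate).** *There is a distribution on the slopes of the linear workers for which $X+\varepsilon a\gtrsim a\sqrt{1+\rho}$, with a constant independent of $\varepsilon$.*

For small $\varepsilon$, Lemmas 3 and 5 give (10) with $\kappa=\sqrt{1+\rho}$. Together with the argument for small learning rates, this proves Theorem 4. ∎

## 5 Conclusion

We determined how many local steps Qsparse-local-SGD can afford with the best compressor in three settings. The optimal factors are $1$, $\sqrt{1+\rho}$ and $1+\rho$.

The results concern a fixed learning rate and messages computed from a worker's own gradients, and we have not optimized the powers of $M$ in the horizon. Two questions remain open. One is the analogue for decaying learning rates. The other is the asynchronous case with fixed operators: under the second-moment bound, our arguments place $\kappa$ between the orders $1+\rho$ and $d/k$, which agree when $R$ is bounded.

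## A Omitted Details from Section 3

### A.1 Proof of Lemma 1

The assumptions give
$$\mathbb E\|\bar p_i\|^2\lesssim\Phi_i,\qquad\frac1R\sum_q\mathbb E\|\nabla f_q(y_i^q)\|^2\lesssim\zeta^2+\Phi_i.\tag{11}$$
Hence the last term of (5) contributes $\lesssim\eta^2H^2\sum_t\Phi_t+\eta^2T(H^2\zeta^2+H\sigma^2)$ to $\sum_tD_t$.

Fix $t$ and $r$. The first term of (5) equals $\frac\eta R\sum_q\sum_{i<t}\chi_i^q\odot p_i^q$. Here $\odot$ is the coordinatewise product, and $\chi_i^q\in\{0,1\}^d$ marks the coordinates that worker $q$ does not send during $(i,t_r]$. These masks depend only on the seed, so the noise terms in this sum are orthogonal.

For round-robin, only $2K$ values of $i$ contribute. For synchronous $\mathrm{Rand}_k$, the masks $\chi_i^q$ are independent across $q$ and independent of all iterates and gradients at time $i$. Their entries have a common mean
$$\pi_i\le(1-k/d)^{\lfloor(t-i)/H\rfloor}\lesssim\exp(-2(t-i)/K).$$
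In both cases the noise has mean square $\lesssim\eta^2K\sigma^2/R$.

It remains to show that $B_t^r=\frac1R\sum_q\sum_{i<t}\chi_i^q\odot\nabla f_q(y_i^q)$ satisfies
$$\sum_{t<T}\mathbb E\|B_t^r\|^2\lesssim K^2\sum_{t<T}\Phi_t+T\Big(\frac{K\sigma^2}R+\kappa^2H^2\zeta^2\Big).\tag{12}$$

**Independent $\mathrm{Rand}_k$.** By a bias–variance decomposition and (11), the $i$-th summand of $B_t^r$ has mean square $\lesssim\pi_i(\Phi_i+\zeta^2/R)$. Minkowski's and the Cauchy–Schwarz inequalities give
$$\mathbb E\|B_t^r\|^2\lesssim K\sum_{i<t}\exp(-(t-i)/K)\,(\Phi_i+\zeta^2/R).$$
Summing over $t$ proves (12), since $K^2/R\lesssim\rho^2H^2$.

**Round-robin, for any $w$ and any schedule.** Let $\mathcal T_j=\{t<T:jK\le t<(j+1)K\}$ be nonempty, and put $t_0=\max\{0,(j-1)K\}$. For $t\in\mathcal T_j$, all transmissions of cycle $j-1$ occur by time $jK-H<t_r$. So $\chi_i^q=0$ for $i<t_0$.

Let $S=\sigma^2/R+\sum_i\Phi_i$, where $t_0\le i<\min\{(j+1)K,T\}$. This range has between $K$ and $2K$ elements. On it, $\mathbb E\|v_i-v_{t_0}\|^2\lesssim\eta^2KS$. Since $\eta LK\le1$, it follows that
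$$KF_{t_0}\lesssim S,\qquad\frac{L^2}R\sum_{i,q}\mathbb E\|y_i^q-v_{t_0}\|^2\lesssim S .$$

Replace each $\nabla f_q(y_i^q)$ in $B_t^r$ by $h_q=\nabla f_q(v_{t_0})$. The change has mean square $\lesssim KS$. Block $b$ of the new vector is $\frac1R\sum_q\alpha_b^qh_{q,b}$. Here $\alpha_b^q\le2K$ is $t$ minus the last time, up to $t_r$, at which $q$ sent block $b$ (taken as $0$ if there is none). The $\alpha_b^q$ depend only on the offsets of cycles $j-1$ and $j$. They are therefore independent across $q$ and independent of $v_{t_0}$.

It now suffices to prove
$$\sum_{t\in\mathcal T_j}\sum_b\mathbb E\Big\|\frac1R\sum_q\alpha_b^qh_{q,b}\Big\|^2\lesssim K^3F_{t_0}+K\kappa^2H^2\zeta^2.\tag{13}$$
Indeed, $\mathcal T_j$ then contributes $\lesssim K^2S+K\kappa^2H^2\zeta^2$ to (12). There are at most $2T/K$ such sets, and each $\Phi_i$ occurs in at most two of the sums $S$.

For synchronous $\mathrm{RR}_1$, the number $\alpha_b^q$ does not depend on $q$. The left side of (13) is then at most $4K^3F_{t_0}$. The asynchronous case is in Appendix B.1. ∎

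### A.2 Proof of Lemma 2

We use induction on $t$. If the claim holds before time $t$, all earlier gradients have $L^2$ norm at most $2\zeta$. By (6), $\|y_i^r-v_i\|_{L^2}\le8Ma$ for $i\le t$.

Put $\beta=\eta\lambda\nu\le c_0$. The slopes of the linear workers cancel, so $v_{i+1}$ is the sum of three terms:

- $v_i-\eta\nu\nabla\varphi(v_i)$, of norm at most $(1-\beta/2)\|v_i\|$;
- an error of $L^2$ norm at most $(3\beta/2)\cdot8Ma$;
- conditionally centered noise of second moment at most $\eta^2\zeta^2$.

By convexity of the square,
$$\|v_{i+1}\|_{L^2}^2\le(1-\beta/2)\|v_i\|_{L^2}^2+(\beta/2)(24Ma)^2+\eta^2\zeta^2 .$$
Hence $\|v_t\|_{L^2}\le24Ma+2\zeta\sqrt{\eta/\lambda}$. For a probe this gives
$$\|p_t^r\|_{L^2}\le\frac{3\lambda}2\Big(32Ma+2\zeta\sqrt{\eta/\lambda}\Big)\le(48c_0+3\sqrt{c_0})\frac\zeta M ,$$
which closes the induction.

Claim (a) follows as (6) did. For (b), the messages sum to at most $WH$ steps plus a difference of two memories. Claim (c) concerns fewer than $H$ steps. ∎

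### A.3 Proof of Lemma 3

For $x\ne0$, put $b=x/(2\|x\|)$. Both $e+b$ and $e-b$ lie in $\mathcal K$. Since $x-Px$ lies in the polar cone, $\langle Px,e+b\rangle\ge\langle x,e+b\rangle$. Any two vectors of $\mathcal K$ have a nonnegative inner product, so $\langle Px,e-b\rangle\ge0$. Adding these inequalities gives $2\langle Px,e\rangle\ge\langle x,e\rangle+\|x\|/2$, and therefore
$$\langle\nabla\varphi(x),e\rangle\ge\lambda\big(\langle x,e\rangle+\|x\|/4\big).\tag{14}$$

The gradients and messages of the linear workers are independent of $e$. So their terms in (5) have zero expected inner product with $e$. With $Z_t=-\mathbb E\langle v_t,e\rangle$, Lemma 2(a) gives, for every worker,
$$\big|\mathbb E\langle y_t^r,e\rangle+Z_t\big|\le4\varepsilon a.\tag{15}$$

Let $N_t$ be the average of $\mathbb E\|y_t^r\|$ over the probes. By (14) and (15), $Z_{t+1}\ge(1-\beta)Z_t+\beta(N_t/4-4\varepsilon a)$. Since $Z_0=0$,
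$$Z_t\ge-4\varepsilon a+\frac\beta4\sum_{i<t}(1-\beta)^{t-1-i}N_i.\tag{16}$$

Any $Q=8MH$ consecutive steps in $[T/4,T)$ contain an interval $[j_0H,(j_0+5M+1)H)$. Each $x_s$ in the definition of $X$ is received by at least a third of the probes, and Lemma 2(c) applies to their next $H$ iterates. So the average of $N_t$ over these $Q$ steps is at least $A=\max\{0,X/24-\varepsilon a\}$.

We have $\beta Q\le8c_0\le1/2$. Also $\beta T\ge2$, by (3) and (9). Let $J=\lfloor1/(2\beta Q)\rfloor$, so that
$$\frac1{4\beta}\le JQ\le\frac1{2\beta}\le\frac T4 .$$
For $t\ge T/2$, the last $JQ$ indices in (16) lie in $[T/4,T)$ and have weights at least $1/2$. Hence $Z_t\ge A/32-4\varepsilon a$ for $t\ge T/2$, while $Z_t\ge-4\varepsilon a$ for all $t$.

Averaging and using (15) gives $-\mathbb E\langle z,e\rangle\ge A/96-8\varepsilon a$, which implies the claim. ∎

### A.4 Proof of Lemma 4

We begin with two facts that are also used for Lemma 5.

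First, for fixed vectors $b_0,\dots,b_N$ and independent uniform signs $\omega_i$,
$$\mathbb E\Big\|b_0+\sum_{i=1}^N\omega_ib_i\Big\|\ge\frac1{\sqrt{3N}}\sum_{i=1}^N\|b_i\|.\tag{17}$$
This is a form of Khintchine's inequality. By symmetry, deleting $b_0$ does not increase the left side. The sum $Y=\sum_i\omega_ib_i$ satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$, so Hölder's inequality gives $\mathbb E\|Y\|\ge(\sum_i\|b_i\|^2/3)^{1/2}$. Cauchy–Schwarz then gives (17).

Second, fix $j_0$ attaining the minimum $X$, and an integer $W\le M$. For $j_0\le j<j_0+4M$, let $U_r$ be the sum of worker $r$'s messages in the window $(jH,(j+W)H]$. Write $\mathrm{Av}$ for expectation combined with the average over $j$. Since $x_{jH}-x_{(j+W)H}=\frac1R\sum_rU_r$, Lemma 2(b) gives
$$\mathrm{Av}\Big\|\frac1R\sum_{r\text{ linear}}U_r\Big\|\le\frac X2+3\varepsilon a.\tag{18}$$

**The noise.** Put
$$\Sigma=2000M^3H\zeta,\qquad\theta=\frac{\min\{\sigma,\zeta\}^2}{d\Sigma^2}.$$
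At each step, each linear worker independently receives a *kick* $\xi\sim N(0,\Sigma^2I)$ with probability $\theta$, and no noise otherwise. Its memories $\mu_j=m^r_{jH}$ form a time-homogeneous Markov chain with $\|\mu_j\|_{L^2}\le2Ma$. The chains of different linear workers are independent.

**The mean memory settles.** We claim that
$$\|\mathbb E\mu_j-\mathbb E\mu_{j'}\|\le a/5\qquad\text{whenever }T/4\le jH\le j'H\le T.\tag{19}$$
Take two copies of the chain, of lengths $j$ and $j'$, and align their ends. Give them the same kick times in their last $j$ periods. By the hypothesis on $T$, the probability of no kick in these periods is at most $\exp(-\theta T/4)\le1/(2000M^2)$.

Otherwise, condition on which period contains the last kick, and on the kick times within it. This conditioning does not involve earlier periods. So the memories $\mu,\mu'$ entering that period have their unconditional laws. Given them, the two inputs to the operator are Gaussian, with means differing by $\mu-\mu'$ and a common covariance at least $\eta^2\Sigma^2I$. These inputs can be coupled to agree except with probability
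$$\frac{\mathbb E\|\mu-\mu'\|}{\eta\Sigma}\le\frac{4}{2000M^2}.$$
If they agree, use the same operator randomness in both copies from then on.

The final memories thus differ with probability at most $1/(400M^2)$. By Cauchy–Schwarz, their means differ by at most $4Ma/(20M)$, which proves (19).

**Fluctuations do not cancel.** Since $\rho\ge1$, we have $d/k\ge2$. Take $W=\lfloor d/(2k)\rfloor\ge d/(4k)$. For a linear worker with slope $\pm\zeta u$, inequality (19) shows that $\mathbb EU_r$ is within $a/5$ of $\pm Wau$. But $U_r$ vanishes on at least half of the coordinates, so its distance from $\pm Wau$ is at least $Wa/\sqrt2$. Hence $\|U_r-\mathbb EU_r\|\ge Wa/2$ always.

Let $U_r'$ be independent copies. The differences $U_r-U_r'$ are independent and symmetric, so (17) and Jensen's inequality give
$$2\,\mathbb E\Big\|\sum_{r\text{ linear}}U_r\Big\|\ge\frac1{\sqrt{6\ell}}\sum_{r\text{ linear}}\mathbb E\|U_r-U_r'\|\gtrsim\sqrt R\,Wa .$$
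By (18), $X+\varepsilon a\gtrsim Wa/\sqrt R\gtrsim\rho a$. ∎

## B Omitted Details from Section 4

### B.1 Proof of Lemma 1 for Staggered Round-Robin

We verify (13). Let $I_b=1$ if $t_r$ lies in one of the epochs $b,\dots,b+w-1$ of cycle $j$, and $I_b=0$ otherwise.

If $I_b=0$, the cycle of the last transmission of block $b$ does not depend on the offsets. Then $\alpha_b^q$ ranges over an interval of length at most $wH$. In all cases, therefore,
$$\operatorname{Var}\alpha_b^q\le w^2H^2+4K^2I_b .$$

To compare the means for two workers $q$ and $q'$, give them identical offsets. Their values of $\alpha_b$ then differ by at most $H$, unless $t_r$ lies in the very epoch in which they send block $b$. That event has probability $I_b/w$. So
$$\big|\mathbb E\alpha_b^q-\mathbb E\alpha_b^{q'}\big|\le H+2KI_b/w .$$

Condition on $v_{t_0}$, and write $\mathbb E\alpha_b^q=\mathbb E\alpha_b^1+(\mathbb E\alpha_b^q-\mathbb E\alpha_b^1)$. Independence across workers gives
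$$\mathbb E\Big\|\frac1R\sum_q\alpha_b^qh_{q,b}\Big\|^2\lesssim K^2\|\nabla f(v_{t_0})_b\|^2+\Gamma_{b,t}\cdot\frac1R\sum_q\|h_{q,b}\|^2,$$
where
$$\Gamma_{b,t}=H^2+\frac{w^2H^2}R+K^2I_b\Big(\frac1{w^2}+\frac1R\Big).$$

Since $t-H<t_r\le t$, at most $2wH$ values of $t\in\mathcal T_j$ have $I_b=1$. Thus, for every block,
$$\sum_{t\in\mathcal T_j}\Gamma_{b,t}\lesssim KH^2\Big(1+\frac nw+\frac{nw}R\Big)\lesssim KH^2(1+\rho).$$
Sum over $b$, apply the heterogeneity assumption, and use $H^2(1+\rho)\lesssim K^2$. This proves (13). ∎

For the Remark, read (5), $\chi_i^q$ and $\alpha_b^q$ as referring to the messages *applied* by time $t_r$. With $w=1$ and application at the ends of epochs, the $\alpha_b^q$ are deterministic and differ across workers by at most $H$. So we may take $\Gamma_{b,t}=H^2$, which gives $\kappa=1$.

### B.2 Proof of Lemma 5

Call the linear workers of the two groups $A_1,\dots,A_\ell$ and $B_1,\dots,B_\ell$. Draw a uniform permutation $\psi$. Give $A_i$ the slope $\omega_i\zeta u$ and $B_{\psi(i)}$ the slope $-\omega_i\zeta u$.

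With probability $1/2$, the signs $\omega_i$ are independent and uniform (the *mixed* case). Otherwise they all equal one uniform sign (the *aligned* case). Conditioning on either case at most doubles the expectation of a nonnegative quantity.

Use the windows of Appendix A.4 with $W=\lceil\sqrt R\rceil\le M$. For a linear worker, let $U_r^\pm$ be the value of $U_r$ when its slope is $\pm\zeta u$. By Definition 1, these vectors depend on the seed but not on the other workers' slopes. Put
$$V_r=\tfrac12(U_r^+-U_r^-),\qquad\bar V=\frac1\ell\sum_iV_{B_i}.$$

**Step 1: sparse responses are long.** For $r=A_i$,
$$U_r^\pm=\pm Wau-\big(m^r_{(j+W)H}-m^r_{jH}\big).$$
Summing over the $4M$ windows leaves $2W$ memory terms, each of mean norm at most $Ma$. Hence
$$\mathrm{Av}\langle V_r,u\rangle\ge Wa/2.\tag{20}$$
The vector $V_r$ has at most $2kW$ nonzero coordinates, so
$$\langle V_r,u\rangle\le\min\{1,\sqrt{2kW/d}\}\,\|V_r\|.$$
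Since $d/(2kW)\ge\rho/4$, we obtain
$$\mathrm{Av}\|V_{A_i}\|\gtrsim Wa\sqrt{1+\rho}.\tag{21}$$

**Step 2: the mixed case bounds their spread.** Given the seed and $\psi$, the sum of the $U_r$ over linear workers is a fixed vector plus $\sum_i\omega_i(V_{A_i}-V_{B_{\psi(i)}})$. Apply (17), then Jensen's inequality in $\psi$, then (18). This gives
$$\frac1\ell\sum_i\mathrm{Av}\|V_{A_i}-\bar V\|\lesssim\sqrt R\,(X+\varepsilon a).\tag{22}$$

**Step 3: the aligned case bounds their mean.** Only group B sends at its synchronization times $s$. So $\frac1R\sum_ig_s^{B_i}$ equals $x_{s-1}-x_s$ up to probe messages of mean norm at most $3\varepsilon a$. Moreover, $x_{s-1}$ is the master's value at the preceding synchronization of group A.

In the aligned case, all $B_i$ have the same uniform sign. By the triangle inequality, $\mathrm{Av}\|\bar V\|$ is at most the conditional average of $\|\frac1\ell\sum_iU_{B_i}\|$ in that case. Each time $s$ belongs to at most $W$ of the $4M$ windows, and $R/\ell\le8$. Hence
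$$\mathrm{Av}\|\bar V\|\lesssim W(X+\varepsilon a).\tag{23}$$

Combining (21)–(23) gives
$$Wa\sqrt{1+\rho}\lesssim(\sqrt R+W)(X+\varepsilon a).$$
Since $W\ge\sqrt R$, this proves the lemma for sparse messages.

**Messages in a union of subspaces.** Sparsity was used only to pass from (20) to (21). Now draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$, independently of everything else. All the other steps hold conditionally on $u$.

Given the seed, $V_r$ lies in one of at most $2^{2kW}$ subspaces of dimension at most $2kW$, and this family does not depend on $u$. Let $\Pi$ be the orthogonal projection onto one of them, and let $\mathsf g$ be a standard Gaussian vector. Using $\cosh s\le\exp(s^2/2)$,
$$\mathbb E\exp\big(d\|\Pi u\|^2/4\big)=\mathbb E\exp\big(\sqrt{d/2}\,\langle\Pi\mathsf g,u\rangle\big)\le\mathbb E\exp\big(\|\Pi\mathsf g\|^2/4\big)\le2^{kW}.$$
Since $k\ge\ln M$, Markov's inequality and a union bound show that
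$$\langle V_r,u\rangle\le C\sqrt{kW/d}\,\|V_r\|$$
outside an event of probability at most $1/(144M^2)$.

Stability gives $\|V_r\|_{L^2}\le3Ma$, so this event contributes at most $a/4$ to (20). Thus $\mathrm{Av}\|V_r\|\gtrsim Wa\sqrt\rho$. Inequality (20) also gives $\mathrm{Av}\|V_r\|\ge Wa/2$, and (21) follows. ∎
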